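\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\ALCHI}{\ensuremath{\mathcal{ALCHI}}}
\newcommand{\GF}{\ensuremath{\mathrm{GF}_2}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\adom}{\mn{adom}}
\newcommand{\nb}{\mn{nb}}
\newcommand{\poly}{\mn{poly}}

\title{Ontology-Mediated Querying on Databases of Bounded Cliquewidth:\\
Exact Exponents and a Dichotomy for \GF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lutz, Sabellek, and Schulze showed that a union of conjunctive queries
(UCQ) $q$ can be evaluated under an \ALCI{} ontology $\Omc$ in time
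$2^{|\Omc|\cdot k^{O(|q|\log|q|)}}\cdot|\Dmc|$ on a database $\Dmc$ that is
given by a cliquewidth expression with $k$ labels. We improve this to
$2^{O(|\Omc|\cdot k+2^{|q|}\cdot k^{\beta(q)})}\cdot|\Dmc|$. Here $\beta(q)$ is the
largest number of boundary variables on one side of a minimal edge cut of
$q$. It is 1 for trees and 2 for cycles of any length. Under the exponential
time hypothesis (ETH), this exponent is optimal in the worst case for every
connected query graph with an edge. We also settle the two open entries in
their overview. For the guarded two-variable fragment \GF, a triangle query
can be \textsc{coNP}-hard in data complexity on cliquewidth~3, while
cliquewidth~2 is always tractable. Assuming $\mathrm{P}\neq\mathrm{NP}$, we
characterize the \GF{} ontologies under which all UCQs are tractable on
bounded cliquewidth. For \ALC, time that is polynomial in the data must be
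double exponential in the query already on treewidth~1, assuming the ETH.
\end{abstract}

\section{Introduction}

An ontology-mediated query (OMQ) asks for the answers to a query that follow
from a database together with an ontology. For expressive description logics
such as \ALC{} and \ALCI, this problem is \textsc{coNP}-hard in data
complexity. Lutz, Sabellek, and Schulze \cite{LSS} studied it on databases of
small cliquewidth, which may be dense. They gave fixed-parameter linear (FPL)
algorithms, that is, algorithms with running time $f(|Q|+k)\cdot|\Dmc|$ for an
OMQ $Q$ and a database $\Dmc$ given by a $k$-expression, and asked how small
$f$ can be. For an \ALCI{} ontology $\Omc$ and a union of conjunctive queries
(UCQ) $q$, their Theorem~2 achieves
\[
  2^{|\Omc|\cdot k^{O(|q|\log|q|)}}\cdot|\Dmc|.
\]
Their lower bounds concern constant cliquewidth and so leave the dependence
on $k$ undetermined.

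The aim of this paper is to determine that dependence, and to find out how
far FPL extends into the guarded two-variable fragment \GF. Figure~\ref{fig}
compares our results with those of \cite{LSS}. As in that paper, the
algorithms for cliquewidth receive a $k$-expression as part of the input.

Our main result is an algorithm with running time
\[
  2^{O(|\Omc|\cdot k\;+\;2^{|q|}\cdot k^{\beta(q)})}\cdot|\Dmc|,
\]
which also supports role inclusions. To obtain $\beta(q)$, split a connected
component of the query into two connected parts, count the variables in the
first part that have a neighbor in the second, and maximize. For $k\geq2$ the
bound is at most $2^{O(|\Omc|\cdot k)+k^{O(|q|)}}\cdot|\Dmc|$. Thus the
logarithmic factor disappears, and the costs of ontology and query add up in
the exponent instead of being multiplied. Moreover, the power of $k$ depends
on the shape of the query and not on its size. For a cycle of any fixed
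length, the dependence on $k$ is $2^{O(k^2)}$.

Under the exponential time hypothesis (ETH), each ingredient of this bound is
needed. For every connected graph $H$ with an edge, there is a conjunctive
query (CQ) with graph $H$ that cannot be evaluated in time
$2^{o(k^{\beta(H)})}\cdot\poly(|\Dmc|)$ under a fixed \ALC{} ontology. The term
$|\Omc|\cdot k$ is needed already for atomic queries (AQs). Double exponential
dependence on $|q|$ is needed for a fixed ontology on databases that have
both treewidth~1 and cliquewidth~2. The last result settles the case of
\ALC{} with CQs on bounded treewidth, which is open in \cite{LSS}.

The main open question of \cite{LSS} is whether \GF{} with (U)CQs has
polynomial data complexity on bounded cliquewidth. We show that it does on
cliquewidth~2, and that a triangle query can be \textsc{coNP}-hard on
cliquewidth~3. We then locate the source of hardness. A \emph{switch} of an
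ontology is, roughly, a forced choice between incomparable sets of roles at a
single pair of constants. If a \GF{} ontology has no switch, then every UCQ
is FPL, again with exponent $\beta(q)$. If it has one, then some UCQ is
\textsc{coNP}-hard on databases of bounded cliquewidth. For ontologies
without nested quantifiers beyond $\forall\forall$ and $\forall\exists$
(`flat' ontologies), we give a decidable criterion for the existence of a
switch.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l||l|l|}
\hline
OMQ language & $k$ is & In \cite{LSS} & This paper\\ \hline\hline
$(\ALCI,\text{UCQ})$ & cliquewidth & $2^{|\Omc|\cdot k^{O(|q|\log|q|)}}$ &
  $2^{O(|\Omc|\cdot k+2^{|q|}\cdot k^{\beta(q)})}$\\ \hline
$(\GF,\text{AQ})$ & cliquewidth & $2^{2^{O(|\Omc|)}\cdot k^2}$ &
  $2^{2^{O(|\Omc|)}\cdot k}$\\ \hline
$(\GF,\text{AQ})$ & treewidth & $2^{O(|\Omc|\cdot k^2)}$ & $2^{O(|\Omc|\cdot k)}$\\ \hline
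$(\GF,\text{(U)CQ})$ & cliquewidth & open &
  \textsc{PTime} for $k\leq2$, \textsc{coNP}-hard for $k=3$\\ \hline
$(\ALC,\text{(U)CQ})$ & treewidth & lower bound open &
  double exponential for $k=1$ (ETH)\\ \hline
\end{tabular}
\caption{Overview. Running times omit the factor $|\Dmc|$. The fourth row
refers to data complexity.}
\label{fig}
\end{figure}

\smallskip
\textbf{Related Work.} The closest analogue of our main result is due to
Cygan, Marx, Pilipczuk, and Pilipczuk \cite{CMPP}. They study hitting all
colorful copies of a fixed pattern in a graph of bounded treewidth, where the
optimal exponent is in general the maximum size of a minimal vertex
separator of the pattern. Two ideas come from their work: the dynamic program
predicts what happens in the unprocessed part of the input, and the lower
bound addresses variables by tuples. For cliquewidth, Bojikian and Kratsch
\cite{BK} obtain the ETH-tight bound $n^{O(k^{d-1})}$ for packing $d$-cliques.
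From \cite{LSS} we take the use of input output assignments and the recording
of partial homomorphisms by labels. Type elimination and the rolling up of
tree-like query parts are standard, see for example \cite{Graedel,Lutz}.

It is known that guarded ontologies with UCQs are more expressive than \ALCI{}
with UCQs \cite{BCLW}, and that quantification over edge sets can be hard even
on cliques \cite{CMR}. Dichotomies on the level of guarded ontologies, for
unrestricted databases, appear in \cite{HLPW}. Our result for cliquewidth~2
adapts well-quasi-ordering results for graphs \cite{Damaschke,DRT}. Queries
that compare bit strings are used in \cite{Lutz}, and in combination with
self-loops in \cite{BR,LSS}.

\section{Preliminaries}

\textbf{Ontologies and Queries.} We use the setting of \cite{LSS}. A database
$\Dmc$ is a finite set of facts $A(c)$, $\top(c)$, and $r(c,c')$, and
$\adom(\Dmc)$ is its set of constants. Models interpret constants as
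themselves. \ALCHI{} extends \ALCI{} with inclusions $r\sqsubseteq r'$ between
possibly inverse roles. A \GF{} ontology is a finite set of guarded sentences
in the variables $x,y$ over unary and binary symbols, with equality only in
guards. We identify an \ALCHI{} ontology with its standard translation into
\GF. To \emph{evaluate} an OMQ $Q=(\Omc,q)$ on $\Dmc$ means to decide, for a
given tuple $\bar c$ of constants, whether $q(\bar c)$ holds in all models of
$\Omc$ and $\Dmc$. In the size of an ontology or query, each name counts as
one symbol. We write $[n]=\{1,\dots,n\}$.

A \emph{multi-edge} $M$ is a set of atoms $r(x,y)$ and $r(y,x)$, and $M^-$ is
the result of exchanging $x$ and $y$. By $M_\Dmc(a,b)$ we denote the set of
such atoms that hold in $\Dmc$ for $x=a$ and $y=b$.

\smallskip
\textbf{Cliquewidth.} A \emph{$k$-expression} builds a database whose
constants carry labels from $[k]$. The operation $\iota$ introduces one
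labeled constant with any facts that involve only this constant, and $\oplus$
is disjoint union. For $i\neq j$, the operation $\alpha^r_{i,j}$ adds $r(a,b)$
for all $a$ labeled $i$ and $b$ labeled $j$, and $\rho_{i\to j}$ changes label
$i$ to $j$. The cliquewidth of $\Dmc$ is the least $k$ for which it has a
$k$-expression. In running times, $k$ refers to the given expression, which is
assumed to have $O(|\Dmc|)$ operations.

\smallskip
\textbf{Sides.} The \emph{graph} of a CQ has the variables as vertices, two
distinct ones being adjacent if they occur together in an atom. The graph of
an interpretation is defined likewise. Let $H$ be a connected graph with
vertex set $V$. For $X\subseteq V$, let $\partial X$ be the set of vertices in
$X$ that have a neighbor outside $X$, and let $\nb(X)=\partial(V\setminus X)$.
We call $X$ a \emph{side} if $X$ and $V\setminus X$ are both non-empty and
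connected. Put
\[
  \beta(H)=\max\{|\partial X| \mid X\text{ a side}\},
\]
and $\beta(H)=1$ if $H$ is a single vertex. For a UCQ $q$, let $\beta(q)$ be the
maximum over the connected components of the graphs of its CQs. Thus $\beta$
is $1$ for trees, $2$ for cycles, and $n-1$ for the clique on $n\geq2$
vertices. We often use that if $K\subsetneq V$ is non-empty and connected, then
every component of $V\setminus K$ is a side.

\section{Upper Bounds and Algorithms}
\label{sect:upper}

We start with description logics. The tools are developed for all of \GF,
since the later subsections use them too.

\subsection{\ALCHI{} with UCQs}
\label{sect:alchi}

\begin{theorem}
\label{thm:main}
An OMQ $(\Omc,q)$ from $(\ALCHI,\mathrm{UCQ})$ can be evaluated on a database
$\Dmc$ given by a $k$-expression in time
$2^{O(|\Omc|\cdot k+2^{|q|}\cdot k^{\beta(q)})}\cdot|\Dmc|$.
\end{theorem}

We may assume that $q$ is Boolean, by marking each answer variable and the
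corresponding constant with a fresh concept name. We may also assume that all
CQs in $q$ are connected. Indeed, $q$ fails in a model iff each of its CQs has
a component that fails, and we can try the at most $2^{|q|}$ choices of
components. Neither step increases $\beta(q)$ or the number of variables.

The proof has three steps. We describe models by finite typings, we show that
the absence of a query match has a certificate with few bits per node of the
expression, and we search for both by dynamic programming.

\smallskip
\textbf{Typings.} After substituting equality guards away, every \GF{} formula
is built by Boolean connectives from atoms, \emph{local formulas}
$\exists y\,\chi(x,y)$ in which $\chi$ has a conjunct $r(x,y)$ or $r(y,x)$, and
\emph{global sentences} $\exists x\,\chi(x)$. This is up to exchanging $x$ and
$y$. A formula is \emph{positive} if it is built from atoms and $\top$ with
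$\wedge$, $\vee$, and $\exists$.

Fix a \GF{} ontology $\Omc$ and a finite set $\Phi$ of positive \GF{} formulas
with at most one free variable. Multi-edges use only symbols of
$\Omc\cup\Phi$, and facts with other symbols are ignored. Let $\mn{cl}$ consist
of all atoms $A(x)$ and $r(x,x)$ over these symbols and all local and global
subformulas of $\Omc\cup\Phi$. A set $t\subseteq\mn{cl}$ gives a truth value to
each subformula with at most one free variable. A triple $(t,M,t')$, with $t$
describing $x$ and $t'$ describing $y$, does so for subformulas with two free
variables. The triple is \emph{compatible} if
\begin{itemize}
\item $t$ and $t'$ contain the same sentences, and
\item $t$ contains every local formula $\exists y\,\chi\in\mn{cl}$ such that
$(t,M,t')$ makes $\chi$ true, and likewise for $(t',M^-,t)$.
\end{itemize}
Let $\mn{TP}$ be the largest family of subsets of $\mn{cl}$ such that each
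$t\in\mn{TP}$ satisfies the following:
\begin{enumerate}
\item[(T1)] $t$ makes $\Omc$ true and contains each global
$\exists x\,\chi\in\mn{cl}$ whose $\chi$ it makes true;
\item[(T2)] $(t,M,t)$ is compatible for $M=\{r(x,y),r(y,x)\mid r(x,x)\in t\}$;
\item[(T3)] for each local $\exists y\,\chi\in t$, some compatible $(t,M,t')$
with $t'\in\mn{TP}$ makes $\chi$ true;
\item[(T4)] for each global $\exists x\,\chi\in t$, some $t'\in\mn{TP}$ with the
same sentences as $t$ makes $\chi$ true.
\end{enumerate}
Its members are the \emph{types}. They are computed by repeatedly deleting
sets that violate a condition. The subsets of $\mn{cl}$ that are realized in
models of $\Omc$ satisfy (T1)--(T4) and so are types.

A \emph{typing} $(\tau,E)$ of $\Dmc$ assigns to each constant $c$ a type
$\tau(c)$ that contains the atoms which $\Dmc$ asserts of $c$ alone. To all
distinct constants $a,b$ it assigns a multi-edge
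$E(a,b)=E(b,a)^-\supseteq M_\Dmc(a,b)$ such that $(\tau(a),E(a,b),\tau(b))$ is
compatible. Every model of $\Omc$ and $\Dmc$ \emph{induces} a typing. The
converse is proved in the appendix.

\begin{lemma}
\label{lem:realize}
Every typing of $\Dmc$ is induced by a model of $\Omc$ and $\Dmc$ with the
following properties. Deleting the edges between constants turns its graph
into a forest with at most one constant per tree. Every local formula that
holds at a constant has a witness that is not a constant.
\end{lemma}

We next choose $\Phi$ so that types describe how the query maps into these
trees. Let $p$ be a CQ in $q$ with variable set $V$. For non-empty connected
$K\subseteq V$, define by recursion on $|K|$
\[
  \psi_K(x)=\bigvee_{\substack{\partial K\subseteq S\subseteq K\\ S\neq\emptyset}}
  \Big(p_S(x)\wedge\bigwedge_{U\text{ component of }K\setminus S}
  \exists y\,\big(\eta_U(x,y)\wedge\psi_U(y)\big)\Big).
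\]
Here $p_S(x)$ is the conjunction of the atoms within $S$, with all variables
replaced by $x$. The formula $\eta_U(x,y)$ is the conjunction of the atoms
between $U$ and $\nb(U)$, with the variables of $U$ replaced by $y$ and the
others by $x$. Note that $\emptyset\neq\nb(U)\subseteq S$. Let $\Phi$ consist of
all $\psi_K$ and $\exists x\,\psi_V$, for all $p$ in $q$. There is at most one
local subformula for each $p$ and $U$. Hence $|\mn{cl}|=O(|\Omc|+2^{|q|})$, and
$\mn{TP}$ can be computed in time $2^{O(|\Omc|+2^{|q|})}$.

A \emph{cluster} of a map $h:V\to\adom(\Dmc)$ is a maximal connected set on
which $h$ is constant. A \emph{match} of $p$ in $(\tau,E)$ is a non-constant
map $h$ such that
\begin{enumerate}
\item[(M1)] $r(x,y)\in E(h(u),h(v))$ for every atom $r(u,v)$ of $p$ with
$h(u)\neq h(v)$;
\item[(M2)] for every cluster $K$, the type of the constant $h(K)$ makes
$\psi_K$ true.
\end{enumerate}
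We say that $p$ \emph{hits} the typing if it has a match or the types contain
$\exists x\,\psi_V$. The next lemma is also proved in the appendix.

\begin{lemma}
\label{lem:hit}
Let $\Imc$ be a model of $\Omc$ and $\Dmc$.
\begin{enumerate}
\item If $\Imc\models\psi_K(e)$, then some homomorphism from $p|_K$ to $\Imc$
maps all of $\partial K$ to $e$.
\item If $p$ hits the typing induced by $\Imc$, then $\Imc\models p$. The
converse holds if $\Imc$ is as in Lemma~\ref{lem:realize}.
\end{enumerate}
\end{lemma}

Thus $q$ is not entailed iff some typing \emph{avoids} $q$, that is, is hit by
no CQ of $q$. Call a type \emph{clean} if it contains none of the sentences
$\exists x\,\psi_V$.

\smallskip
\textbf{Certificates.} We work with a form of expressions in the style of NLC
expressions \cite{Wanke}. A \emph{decomposition of $E$} over a label set
$\Lambda$ is a binary tree whose leaves are the constants. Each node $s$ has a
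labeling $\lambda_s:C_s\to\Lambda$ of the set $C_s$ of constants below it. Each
inner node $s$ with children $s_1,s_2$ has maps
$\rho_{s_1},\rho_{s_2}:\Lambda\to\Lambda$ and a table $M_s$ such that
\[
  \lambda_s=\rho_{s_j}\circ\lambda_{s_j}\text{ on }C_{s_j},\qquad
  E(a,b)=M_s(\lambda_{s_1}(a),\lambda_{s_2}(b))
  \text{ for }a\in C_{s_1},\ b\in C_{s_2}.
\]
A $k$-expression yields a decomposition of $M_\Dmc$ over $[k]$. The nodes are
its $\iota$ and $\oplus$ subexpressions, and $\rho_{s_j}$ composes the
relabelings between $s_j$ and $s$. The table records what the operations above
$s$ insert between two labels. One top-down pass computes all tables, in time
$\poly(k,|Q|)$ per operation.

Fix a typing $(\tau,E)$ with clean types, a decomposition of $E$, and a CQ $p$
in $q$ with variable set $V$. For each node $s$, side $X$, and
$f:\partial X\to\Lambda$ there are two \emph{claims at $s$}, which are
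\emph{dual} to each other:
\[
  \mn{in}_s(X,f)\qquad\text{and}\qquad\mn{out}_s(V\setminus X,f).
\]
Informally, the first says that $X$ can be mapped with its boundary in $C_s$,
on the labels $f$. The second predicts that any such map can be completed.
The saving over recording all partial homomorphisms is that claims exist only
for sides and mention only boundaries. Claims are connected by two kinds of
rules.

\emph{Rules at a leaf $c$.} Let $i$ be the label of $c$, and write $i$ also for
constant maps with value $i$. Let $K\subsetneq V$ be non-empty and connected
such that $\tau(c)$ makes $\psi_K$ true. For every enumeration $Y_0,\dots,Y_m$
of the components of $V\setminus K$, there is the rule
\[
  \mn{out}_c(Y_1,i),\dots,\mn{out}_c(Y_m,i)\ \Longrightarrow\
  \mn{in}_c(V\setminus Y_0,i).
\]

\emph{Rules at an inner node $s$.} A \emph{placement} gives each $v\in V$ a
direction $d(v)\in\{0,1,2\}$ and, if $d(v)\neq0$, a label $\ell(v)$. Directions
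1 and 2 stand for the children, and 0 for the outside of $C_s$. We require
that if $d(u)=1$ and $d(v)=2$, then $M_s(\ell(u),\ell(v))$ contains all atoms
of $p$ between $u$ and $v$, with $u$ read as $x$ and $v$ as $y$. Let
$\ell^\uparrow(v)=\rho_{s_{d(v)}}(\ell(v))$. A side $X$ \emph{arrives from} $j$
if all variables in $\partial X$ have direction $j$ and none in $\nb(X)$ does.
We then put
\[
  [X]=\begin{cases}
  \mn{in}_{s_j}(X,\ell|_{\partial X}) & \text{if } j\in\{1,2\},\\
  \mn{out}_s(X,\ell^\uparrow|_{\nb(X)}) & \text{if } j=0.
  \end{cases}
\]
For every placement and every partition $X_0,\dots,X_m$ of $V$ into sides that
each arrive from some direction, there is the rule
\[
  [X_1],\dots,[X_m]\ \Longrightarrow\ \text{the dual of }[X_0].
\]
A \emph{certificate} for $p$ is a set of claims that is closed under all rules
and contains no dual pair.

\begin{lemma}
\label{lem:cert}
There is a certificate for $p$ iff $p$ has no match in $(\tau,E)$.
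\end{lemma}

\begin{proof}
`If'. Let $\Imc$ be the model from Lemma~\ref{lem:realize}. By
Lemma~\ref{lem:hit}, $\Imc\not\models p$. Call $\mn{in}_s(X,f)$ \emph{true} if
some homomorphism from $p|_X$ to $\Imc$ maps each $v\in\partial X$ to a
constant $c\in C_s$ with $\lambda_s(c)=f(v)$. Call $\mn{out}_s(Y,f)$ \emph{true}
if there is a homomorphism from $p|_Y$ to $\Imc$ under which, for each
$v\in\nb(Y)$, the atoms between $Y$ and $v$ hold whenever $v$ is sent to any
$c\in C_s$ with $\lambda_s(c)=f(v)$. Two true dual claims would give a
homomorphism from $p$. So it suffices to show that the rules preserve truth.

For a leaf rule, combine the witnesses of the premises with the homomorphism
from $p|_K$ given by Point~1 of Lemma~\ref{lem:hit}. This works because
$\nb(Y_l)\subseteq\partial K$ for all $l$.

For a rule at an inner node, let $g$ be the union of the witnesses of the
premises. Say that a constant \emph{fits} a variable $v$ with $d(v)=j\neq0$ if
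it lies in $C_{s_j}$ and has label $\ell(v)$ there. If $l\geq1$ and
$u\in\partial X_l$ has $d(u)\neq0$, then $g(u)$ fits $u$. We observe:
\begin{quote}
$(*)$ If $l\geq1$, $u\in X_l$, and $v\notin X_l$ is a neighbor of $u$ with
$d(v)\neq0$, then the atoms between $u$ and $v$ hold when $u$ is sent to $g(u)$
and $v$ to any constant that fits it.
\end{quote}
If $d(u)=0$, this is the truth of $[X_l]$. Otherwise $\{d(u),d(v)\}=\{1,2\}$,
and it follows from the requirement on placements. Now the endpoints of an atom
between two of $X_1,\dots,X_m$ have different directions. One endpoint $v$ thus
has $d(v)\neq0$, and $g(v)$ fits it. By $(*)$, $g$ is a homomorphism from
$p|_{V\setminus X_0}$. If $X_0$ arrives from 1 or 2, then $(*)$ for
$v\in\partial X_0$ shows that $g$ witnesses the conclusion. If $X_0$ arrives
from 0, then $g(u)$ fits $u$ for all $u\in\nb(X_0)$, and again $g$ witnesses the
conclusion.

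\smallskip
`Only if'. Let $h$ be a match and let $\Gamma$ be closed under the rules. Say
that a side $X$ is \emph{inside} $s$ if $h(\partial X)\subseteq C_s$ and
$h(\nb(X))\cap C_s=\emptyset$. Such an $s$ is not the root. We prove, for all
$X$ inside $s$ and $f=\lambda_s\circ h|_{\partial X}$:
\begin{enumerate}
\item[(i)] $\mn{in}_s(X,f)\in\Gamma$, provided that $s$ is an inner node or
$\partial X$ lies within one cluster;
\item[(ii)] $\mn{out}_s(V\setminus X,f)\in\Gamma$.
\end{enumerate}
This suffices. Take a cluster $K$ and a component $Y$ of $V\setminus K$, which
exists since $h$ is not constant. Then $V\setminus Y$ is inside the leaf $h(K)$
and its boundary lies in $K$. So $\Gamma$ contains a dual pair.

The \emph{scope} of $\mn{in}_s$ is the subtree rooted at $s$, and that of
$\mn{out}_s$ is the rest of the tree. We use induction first on the size of the
side named in the claim, and second on the number of nodes in its scope.

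\emph{Case 1: the claim is of form (i) at a leaf $c$.} Let $K$ be the cluster
that contains $\partial X$. No variable of $\nb(X)$ is mapped to $c$, so
$K\subseteq X$, and $Y_0=V\setminus X$ is a component of $V\setminus K$. Every
other component $Y_l$ is a proper subset of $X$. Its complement is inside $c$
because $K$ is a cluster. By induction, $\Gamma$ contains the premises of the
leaf rule for $K$, and this rule exists by (M2).

\emph{Case 2: all other claims.} Let $Z$ be the side named in the claim and
$W=V\setminus Z$. Consider the node $s$ in case (i), and the parent of $s$ in
case (ii). The match defines a placement at this node: each $v$ gets the
direction in which $h(v)$ lies and, if this is a child, the label of $h(v)$
there. The requirement on placements holds by (M1). The side $W$ arrives from
some direction $j_0$, and our claim is the dual of $[W]$. It remains to
partition $Z$ into sides to which the induction hypothesis applies.

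Let $K$ range over the maximal connected subsets of $Z$ on which $d$ is
constant. Let $\widehat K$ be the complement of the component of $V\setminus K$
that contains $W$. Then $\widehat K$ is a side with
$K\subseteq\widehat K\subseteq Z$ and $\partial\widehat K\subseteq K$. Every
$v\in\nb(\widehat K)$ is adjacent to $K$, and its direction differs from that of
$K$. For $v\in Z$ this holds by maximality of $K$. For $v\in W$ we have
$d(v)=j_0$, while the neighbor of $v$ in $K$ lies in $\nb(W)$. Hence
$\widehat K$ arrives from the direction of $K$.

The sets $\widehat K$ are nested or disjoint. Indeed, $\widehat K$ consists of
the variables from which all paths to $W$ meet $K$. So $K'\subseteq\widehat K$
implies $\widehat{K'}\subseteq\widehat K$, and symmetrically. If neither
inclusion holds, then by connectedness $K'\cap\widehat K=\emptyset$ and
$K\cap\widehat{K'}=\emptyset$. The connected set $\widehat K$ then lies in a
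single component of $V\setminus K'$, namely that of $W$, and so it is disjoint
from $\widehat{K'}$.

The maximal sets $\widehat K$ therefore form a partition $X_1,\dots,X_m$ of $Z$.
Each $[X_l]$ is a claim of form (i) or (ii). The proviso in (i) is met: if the
direction of $K$ leads to a leaf, then $h$ is constant on the connected set
$K$. If $m\geq2$, then all $X_l$ are smaller than $Z$. If $m=1$, then $X_1=Z$
arrives from a direction other than $j_0$, so $[X_1]$ has a smaller scope than
our claim. In both cases all $[X_l]$ are in $\Gamma$ by induction, and the rule
for $W,X_1,\dots,X_m$ yields the claim.
\end{proof}

Taking all CQs of $q$ together, a node has at most
$2^{|q|+1}|\Lambda|^{\beta(q)}$ claims. Its rules can be listed in time
$(|\Lambda|+|q|)^{O(|q|)}$, and they only mention claims at the node and its
children.

\smallskip
\textbf{The Algorithm.} Now let $\Omc$ be an \ALCHI{} ontology. Every local
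formula $\theta\in\mn{cl}$ has the form
$\exists y\,(\eta_\theta(x,y)\wedge\chi_\theta(y))$. Here $\eta_\theta$ is a
conjunction of role atoms or, if $\theta$ stems from a role inclusion, says
that this inclusion is violated. Let $\overline M$ be the closure of $M$ under
the role inclusions. By (T1), the multi-edge of a compatible triple is closed.
Replacing it by a closed subset preserves compatibility and creates no match.
It thus suffices to consider typings with $E(a,b)=\overline{M_\Dmc(a,b)}$.
Closing the tables gives a decomposition of this $E$ over $[k]$.

In an outer loop, fix the set of sentences that the types contain, and use
only clean types with these sentences. The \emph{summary} of an assignment
$\tau$ of types to $C_s$ is a variant of the input output assignments of
\cite{LSS}. It contains
\begin{itemize}
\item $(i,\theta,+)$ if $\tau(c)$ makes $\chi_\theta$ true for some $c$ with
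$\lambda_s(c)=i$, and
\item $(i,\theta,-)$ if $\theta\notin\tau(c)$ for some $c$ with
$\lambda_s(c)=i$.
\end{itemize}
Two summaries $\gamma_1,\gamma_2$ at the children of $s$ \emph{clash} if there
are $(i,\theta,-)\in\gamma_1$ and $(j,\theta,+)\in\gamma_2$ such that $M_s(i,j)$
satisfies $\eta_\theta$, or $(i,\theta,+)\in\gamma_1$ and
$(j,\theta,-)\in\gamma_2$ such that $M_s(i,j)^-$ satisfies $\eta_\theta$. They
clash exactly if some $a\in C_{s_1}$ and $b\in C_{s_2}$ form an incompatible
triple.

We compute bottom-up a set $\Theta(s)$ of pairs $(\gamma,\Gamma)$, where
$\Gamma$ is a set of claims at $s$, for all CQs of $q$, without a dual pair.
\begin{description}
\item[Leaf $c$:] For every type that contains the atoms asserted of $c$, add
its summary with every $\Gamma$ that is closed under the leaf rules for this
type.
\item[Inner node $s$:] Take all $(\gamma_1,\Gamma_1)\in\Theta(s_1)$ and
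$(\gamma_2,\Gamma_2)\in\Theta(s_2)$ whose summaries do not clash. Add
$(\rho_{s_1}(\gamma_1)\cup\rho_{s_2}(\gamma_2),\Gamma)$ for every $\Gamma$ such
that $\Gamma_1\cup\Gamma_2\cup\Gamma$ is closed under the rules at $s$.
\end{description}
By induction on $s$, a pair $(\gamma,\Gamma)$ is in $\Theta(s)$ iff two things
exist. The first is a typing of $\Dmc$ restricted to $C_s$ that uses $E$ and the
permitted types and has summary $\gamma$. The second is a set of claims in the
subtree of $s$ that is closed under the rules of this subtree, has no dual
pair, and equals $\Gamma$ at $s$. By Lemmas~\ref{lem:hit} and~\ref{lem:cert},
$q$ is not entailed iff the set at the root is non-empty in some round of the
outer loop.

A summary has $O(k\cdot(|\Omc|+2^{|q|}))$ bits, and $\Gamma$ has
$O(2^{|q|}k^{\beta(q)})$ bits. So each of the $O(|\Dmc|)$ nodes takes time
$2^{O(|\Omc|\cdot k+2^{|q|}k^{\beta(q)})}$. This bound also absorbs the
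preprocessing and the outer loops, which proves Theorem~\ref{thm:main}.

\subsection{\GF{} with AQs}
\label{sect:gfaq}

\begin{theorem}
\label{thm:gfaq}
An OMQ $(\Omc,q)$ from $(\GF,\mathrm{AQ})$ can be evaluated on a database
$\Dmc$ given by a $k$-expression in time $2^{2^{O(|\Omc|)}\cdot k}\cdot|\Dmc|$.
\end{theorem}

\begin{proof}
A CQ with one variable has no matches, so we only need to find a typing with
clean types. Use the decomposition of $M_\Dmc$, and let the summary at $s$ be
$\{(\lambda_s(c),\tau(c))\mid c\in C_s\}$. Two summaries are combined iff for
all $(i,t)$ in the first and $(j,t')$ in the second, $(t,M,t')$ is compatible
for some $M\supseteq M_s(i,j)$. There are at most $2^{k\cdot|\mn{TP}|}$
summaries, and $|\mn{TP}|\leq2^{O(|\Omc|)}$.
\end{proof}

\subsection{\GF{} with UCQs}

Unlike description logics, \GF{} can choose the roles that hold at a pair of
constants. We make precise when this choice is real. For typings of the same
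database, write $(\tau',E')\leq(\tau,E)$ if $E'(a,b)\subseteq E(a,b)$ for all
$a,b$ and, for all $c$, every positive formula in $\tau'(c)$ is in $\tau(c)$.

A \emph{switch} of $\Omc$ consists of a finite set $\Phi$ of positive formulas
as in Section~\ref{sect:alchi}, a database $\Dmc$ over the symbols of
$\Omc\cup\Phi$, a typing $(\tau,E)$ of $\Dmc$, distinct constants $a,b$, and a
multi-edge $N\supseteq M_\Dmc(a,b)$ such that
\begin{enumerate}
\item[(S1)] $(\tau(a),N,\tau(b))$ is compatible and $E(a,b)\not\subseteq N$;
\item[(S2)] $E'(a,b)=E(a,b)$ for every typing $(\tau',E')\leq(\tau,E)$ of $\Dmc$.
\end{enumerate}
So $E(a,b)$ can be exchanged for $N$ without changing any type, but it cannot
be made smaller unless something is added.

\begin{theorem}
\label{thm:dich}
Let $\Omc$ be a \GF{} ontology.
\begin{enumerate}
\item If $\Omc$ has no switch, then for every UCQ $q$, the OMQ $Q=(\Omc,q)$ can
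be evaluated on a database $\Dmc$ given by a $k$-expression in time
$2^{f(|Q|)\cdot k^{\beta(q)}}\cdot|\Dmc|$, where $f(n)=2^{2^{O(n)}}$.
\item If $\Omc$ has a switch, then there are a UCQ $q$ and a number $k$ such
that evaluating $(\Omc,q)$ is \textsc{coNP}-hard on databases given by
$k$-expressions.
\end{enumerate}
\end{theorem}

Point~2 is proved in Section~\ref{sect:lower}.

\begin{proof}[Proof of Point 1]
Preprocess $q$ and choose $\Phi$ as in Section~\ref{sect:alchi}. The formulas
$\psi_K$ are positive, so a typing below one that avoids $q$ also avoids $q$.
Hence, if $q$ is not entailed, then some $\leq$-minimal typing $(\tau,E)$ avoids
it. This typing satisfies (S2) at every pair $a,b$, so no
$N\supseteq M_\Dmc(a,b)$ satisfies (S1). In other words, $E(a,b)$ is the least
multi-edge that contains $M_\Dmc(a,b)$ and is compatible with $\tau(a)$ and
$\tau(b)$.

Such an $E$ has a decomposition over $\Lambda=[k]\times\mn{TP}$. Take the
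decomposition of $M_\Dmc$, add $\tau(c)$ to the label of each $c$, and let
relabelings act on the first component. The table entry for $(i,t)$ and
$(j,t')$ is the least $M\supseteq M_s(i,j)$ with $(t,M,t')$ compatible. If there
is no least one, declare the pair \emph{forbidden} and use $\emptyset$. The
tables and relabelings do not depend on $\tau$.

Run the algorithm of Section~\ref{sect:alchi} over $\Lambda$. The summary at $s$
is now $\lambda_s(C_s)$, and two summaries clash if they contain a forbidden
pair. By Lemma~\ref{lem:cert}, the algorithm finds a typing with least
multi-edges that avoids $q$ iff there is one. It runs in time
$2^{O(2^{|q|}|\Lambda|^{\beta(q)})}\cdot|\Dmc|$, and
$|\Lambda|\leq k\cdot2^{O(|\Omc|+2^{|q|})}$.
\end{proof}

For a natural class of ontologies, having no switch is a Horn condition on
the roles. Call $\Omc$ \emph{flat} if its sentences have the forms
$\forall x\,\varphi(x)$, $\forall x\forall y\,(\alpha\to\chi)$, and
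$\forall x\,(\varphi(x)\to\exists y\,(\alpha\wedge\chi))$, where $\alpha$ is a
role atom in $x$ and $y$, and $\varphi,\chi$ are quantifier-free. An
\emph{atomic type} is the set of atoms $A(x)$ and $r(x,x)$ that hold at some
element of some model of $\Omc$. A multi-edge $M$ is \emph{admissible} for
atomic types $u,u'$ if $(u,M,u')$ and $(u',M^-,u)$ satisfy the implications
$\alpha\to\chi$ in all sentences of the second form.

\begin{proposition}
\label{prop:flat}
A flat ontology has no switch iff, for all atomic types $u,u'$, the
intersection of any two admissible multi-edges is admissible. This can be
decided in exponential time.
\end{proposition}

For example, $\forall x\forall y\,(r(x,y)\to r_1(x,y)\vee r_2(x,y))$ has a switch,
and $\forall x\forall y\,(r(x,y)\to A(x)\vee A(y)\vee r_1(y,x))$ has none. With
only two labels, switches do no harm.

\begin{theorem}
\label{thm:two}
Every OMQ from $(\GF,\mathrm{UCQ})$ can be evaluated in \textsc{PTime} in data
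complexity on databases of cliquewidth at most~2.
\end{theorem}

The proofs of Proposition~\ref{prop:flat} and Theorem~\ref{thm:two} are in the
appendix. The latter is not constructive.

\section{Lower Bounds}
\label{sect:lower}

The ETH \cite{IP} asserts that for some $\delta>0$, 3SAT on $n$ variables cannot
be solved in time $O(2^{\delta n})$. Let
\[
  \Omc_0=\{\mn{First}\sqsubseteq P\sqcup\forall\mn{alt}.(P\sqcup\forall\mn{alt}.P)\}.
\]
For a graph $H$, the Boolean CQ $q_H$ has an atom $P(v)$ for every vertex. For
every edge it has one atom $r_{uv}(u,v)$, oriented arbitrarily and with its own
role name. Besides Point~2 of Theorem~\ref{thm:dich}, we prove two results.

\begin{theorem}
\label{thm:eth}
Under the ETH, there is an $\varepsilon>0$ such that the following holds for
databases given by $k$-expressions.
\begin{enumerate}
\item For every connected graph $H$ with an edge, $(\Omc_0,q_H)$ cannot be
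evaluated in time $2^{\varepsilon k^{\beta(H)}}\cdot\poly(|\Dmc|)$.
\item For every $\ell\geq1$, some OMQ from $(\ALC,\mathrm{AQ})$ of size $O(\ell)$
cannot be evaluated in time $2^{\varepsilon\ell k}\cdot\poly(|\Dmc|)$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:triangle}
There is an OMQ from $(\GF,\mathrm{CQ})$ whose query consists of three role
atoms forming a triangle and whose evaluation is \textsc{coNP}-hard on
databases given by 3-expressions.
\end{theorem}

All reductions start from a reformulation of 3SAT that we call
\textsc{Disjoint Choice}. The input consists of a number $m$ in unary and two
non-empty lists of triples over $[m]$, the \emph{left} and the \emph{right}
list. A \emph{choice} selects one entry of each triple. It is a \emph{solution}
if no value is selected both on the left and on the right.

Given a 3CNF formula with $n$ variables, let the values be the $m=2n$
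literals. Put the clauses on the left, and a triple $(z,\neg z,\neg z)$ for each
variable $z$ on the right. The right side then selects the false literals of
an assignment, so there is a solution iff the formula is satisfiable. Hence
\textsc{Disjoint Choice} is NP-hard. Under the ETH, there is an $\varepsilon>0$
such that it cannot be solved in time $2^{2\varepsilon m}$ times a polynomial.

In the reductions of this section, each entry has a constant called its
\emph{head}. We \emph{link} the heads $c_1,c_2,c_3$ of a triple by the facts
$\mn{First}(c_1)$, $\mn{alt}(c_1,c_2)$, and $\mn{alt}(c_2,c_3)$. Then $\Omc_0$
forces one of the three into $P$, and any one suffices to satisfy $\Omc_0$.

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
For Point~1, take a side $X$ of $H$ with $|\partial X|=\beta=\beta(H)$, and let
$Y$ be its complement. Put $b=\lceil m^{1/\beta}\rceil$ and encode the values as
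distinct maps $e:\partial X\to[b]$. The database is built as follows.
\begin{itemize}
\item For each left entry, with value $e$, take a copy of $X$ with the role
atoms of $q_H$ inside $X$. The copy of $v\in\partial X$ gets the \emph{digit}
$e(v)$.
\item For each right entry, with value $e'$, take a copy of $Y$ with the role
atoms inside $Y$. For each atom between $v\in\partial X$ and $w\in Y$, add the
corresponding facts between this copy of $w$ and all constants with digit
$e'(v)$.
\item In every copy, pick one constant as the head and put all others into $P$.
Link the heads of each triple.
\end{itemize}
Adding $P$ at the heads selected by a choice gives a model of $\Omc_0$, and every
model contains one of this form. Consider a homomorphism from $q_H$ to such a
model. If $|X|\geq2$, then it maps $X$ onto one left copy, each variable to its
own copy, because $X$ is connected and the role names are distinct. If
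$|X|=1$, then an atom between $X$ and $Y$ enforces the same. Likewise, it maps
$Y$ onto one right copy. Such a map satisfies the $P$-atoms iff both entries
are selected. It satisfies the atoms between $X$ and $Y$ iff $e=e'$. Hence $q_H$
is not entailed iff there is a solution.

For the expression, use $b$ labels for the digits, one label for finished
constants, and $3|V(H)|$ working labels. Process the triples one at a time, the
left ones first. Introduce the constants of a triple with distinct working
labels and insert their facts. Then relabel each constant to its digit if it
has one, and to finished otherwise. For fixed $H$ we get $k=b+O(1)$, so
$k^\beta\leq2m$ for large $m$. The excluded running time would thus contradict
the choice of $\varepsilon$.

For Point~2, extend $\Omc_0$ with $P\sqcap B_i\sqsubseteq\forall r.A_i$ and
$P\sqcap B_i'\sqsubseteq\forall r.\neg A_i$ for $i\in[\ell]$. Encode the values as
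pairs $(j,i)\in[b]\times[\ell]$ with $b=\lceil m/\ell\rceil$, and take constants
$a_1,\dots,a_b$. An entry with value $(j,i)$ is a single constant, its head, with
an $r$-edge to $a_j$. It is in $B_i$ if the entry is on the left, and in $B_i'$
otherwise. Link the heads. The database has a model iff there is a solution,
that is, an AQ with a fresh concept name is entailed iff there is none. Give
each $a_j$ its own label and add the triples one at a time. This takes $k=b+4$
labels, and $\ell k\leq2m$ for large $m$.
\end{proof}

For the two hardness results we write the values in unary. The \emph{forest}
of a list of triples contains, for each entry with value $e$, a directed
$\mn{next}$-path with $e$ constants. The first constant is the head and is
marked $\mn{Head}$, and the last one is marked $\mn{End}$. The heads of each
triple are linked. Every forest has a 3-expression after which all constants
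have the same label. To see this, build each tree bottom-up with label 1 at the
root and label 3 elsewhere. To attach a subtree, relabel its root to 2, take the
union, insert the edge, and relabel 2 to 3.

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
The database consists of the left forest, whose constants are marked
$\mn{Left}$, the right forest, and the facts $r(a,b)$ and $r(b,a)$ for all left
$a$ and right $b$. Since the two forests can be given labels 1 and 2, it has a
3-expression. The ontology extends $\Omc_0$ with the universal closures of
\begin{align*}
  r(x,y)&\to\mn{on}(x,y)\vee\mn{off}(x,y),\\
  r(x,y)&\to\big(\mn{Left}(x)\wedge P(x)\wedge P(y)\to\mn{on}(x,y)\big),\\
  \mn{on}(x,y)&\to\neg\big(\mn{Left}(x)\wedge\mn{End}(x)\wedge\mn{End}(y)\big).
\end{align*}
The query is
$\exists x\exists y\exists z\,(\mn{on}(x,y)\wedge\mn{next}(y,z)\wedge\mn{off}(z,x))$.

Take a model in which the query fails, and select in each triple an entry whose
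head is in $P$. Suppose that a left path $a_1,\dots,a_e$ and a right path
$b_1,\dots,b_e$ of equal length are selected. Then $\mn{on}(a_1,b_1)$ holds.
Since the query fails, $\mn{on}(a_i,b_i)$ with $i<e$ yields
$\mn{on}(b_{i+1},a_i)$ and then $\mn{on}(a_{i+1},b_{i+1})$. So $\mn{on}(a_e,b_e)$
holds, which violates the third sentence. The choice is therefore a solution.

Conversely, take a solution and put the selected heads into $P$. For all
selected left paths $(a_i)$ and selected right paths $(b_i)$, put into $\mn{on}$
the pairs $(a_i,b_i)$ and $(b_{i+1},a_i)$ for which both constants exist. Put all
other pairs of $r$ into $\mn{off}$. The query fails by construction. The third
sentence holds because selected paths on opposite sides differ in length.
\end{proof}

This OMQ is not definable in MSO$_1$, without any complexity assumption. On the
lists $(i,i,i)$ and $(j,j,j)$ it is entailed iff $i=j$. But the MSO$_1$ theory of
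the database, up to a given quantifier rank, is determined by the theories of
the two forests, and there are only finitely many of those.

For an arbitrary ontology with a switch, the switch has to provide both the
choice of entries and the comparison of paths.

\begin{proof}[Proof of Point 2 of Theorem~\ref{thm:dich}]
Fix a switch $\Phi,\Dmc,(\tau,E),a,b,N$. We assume that the symbols used in the
forests, as well as $\mn{Ref}$ and $B_c$ for $c\in\adom(\Dmc)$, are fresh. Add to
each of the two forests an isolated constant marked $\mn{Ref}$.

The database $\Dmc^*$ is obtained from $\Dmc$ by replacing $a$ with the left
forest and $b$ with the right forest. Each constant of $\Dmc^*$ thus has an
\emph{origin} $c$ in $\Dmc$. It receives the mark $B_c$ and the facts that $\Dmc$
asserts of $c$ alone. Two constants with distinct origins $c,d$ receive the
multi-edge $M_\Dmc(c,d)$. Building the forests first and then using one label per
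origin gives a $k$-expression with $k=\max\{3,|\adom(\Dmc)|\}$.

Define the positive existential formulas
\begin{align*}
  \mn{on}_0(x,y)&=B_a(x)\wedge B_b(y)\wedge\textstyle\bigwedge_{\alpha\in E(a,b)}\alpha, &
  \mn{on}(x,y)&=\mn{on}_0(x,y)\vee\mn{on}_0(y,x),\\
  \mn{off}_0(x,y)&=B_a(x)\wedge B_b(y)\wedge\textstyle\bigvee_{\alpha\notin E(a,b)}\alpha, &
  \mn{off}(x,y)&=\mn{off}_0(x,y)\vee\mn{off}_0(y,x),
\end{align*}
where $\alpha$ ranges over the atoms $r(x,y)$ and $r(y,x)$ with $r$ from
$\Omc\cup\Phi$. Let $\mn{on}(x)$ abbreviate
$\exists z\,(\mn{Ref}(z)\wedge\mn{on}(x,z))$, and likewise for $\mn{off}(x)$. Let
$q$ be a UCQ that is equivalent to the existential closure of the disjunction
of the following formulas:
\begin{enumerate}
\item[(a)] $B_c(x)\wedge\theta$ for all $c$ and all positive
$\theta\in\mn{cl}\setminus\tau(c)$;
\item[(b)] $B_c(x)\wedge B_d(y)\wedge\alpha$ for all $c\neq d$ with
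$\{c,d\}\neq\{a,b\}$ and all $\alpha\notin E(c,d)$;
\item[(c)] $\mn{alt}(x,y)\wedge\mn{alt}(y,z)\wedge\mn{off}(x)\wedge\mn{off}(y)\wedge\mn{off}(z)$;
\item[(d)] $\mn{Head}(x)\wedge\mn{Head}(y)\wedge\mn{on}(x)\wedge\mn{on}(y)\wedge\mn{off}(x,y)$;
\item[(e)] $\mn{on}(x,y)\wedge\mn{next}(x,x')\wedge\mn{next}(y,y')\wedge\mn{off}(x',y')$;
\item[(f)] $\mn{on}(x,y)\wedge\mn{End}(x)\wedge\mn{End}(y)$.
\end{enumerate}
It depends only on the switch.

Take a model of $\Omc$ and $\Dmc^*$ in which $q$ fails. We first show that each
pair of a left constant $a^*$ and a right constant $b^*$ satisfies $\mn{on}$ or
$\mn{off}$. Together with the constants outside the forests, $a^*$ and $b^*$ form
a copy of $\Dmc$, on which the model induces a typing. If $\mn{off}(a^*,b^*)$
fails, then this typing is below $(\tau,E)$, since (a) and (b) fail. By (S2), we
get $\mn{on}(a^*,b^*)$.

Since (c) fails, each triple has a head $x$ that does not satisfy $\mn{off}(x)$,
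and hence satisfies $\mn{on}(x)$. Select its entry. If a left path $(a_i)$ and a
right path $(b_i)$ are selected, then the failure of (d) gives
$\mn{on}(a_1,b_1)$. The failure of (e) gives $\mn{on}(a_i,b_i)$ as long as both
constants exist. Since (f) fails, the paths differ in length. So we have a
solution.

Conversely, take a solution. Call a left-right pair \emph{active} if it consists
of a selected head and the opposite $\mn{Ref}$ constant, or of the $i$-th
constants of two selected paths, for some $i$. Give each constant the type of
its origin. Give inactive left-right pairs the multi-edge $N$, all other pairs
with distinct origins $c,d$ the multi-edge $E(c,d)$, and pairs with equal
origins the empty one. By (S1), this is a typing of $\Dmc^*$. Take the model from
Lemma~\ref{lem:realize}, with the fresh symbols interpreted as in $\Dmc^*$.

Here (a) and (b) fail. Since $E(a,b)\not\subseteq N$, the formula $\mn{on}$ holds
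exactly at the active pairs, in either order. The formula $\mn{off}$ holds only
at inactive left-right pairs. So no selected head satisfies $\mn{off}(x)$, and
(c) fails. The heads that satisfy $\mn{on}(x)$ are the selected ones, and (d)
fails. Simultaneous successors of an active pair are active, and (e) fails.
Finally, (f) fails because we started from a solution.
\end{proof}

\section{Bounded Treewidth}

Under \GF{} ontologies, UCQs can be evaluated on bounded treewidth in time that
is linear in the data and double exponential in the query
\cite[Theorem~7]{LSS}. We show that a double exponential is needed even for
\ALC. The result also lowers the cliquewidth in Point~2 of
\cite[Theorem~4]{LSS} from 3 to 2, and it makes the ontology fixed.

\begin{theorem}
\label{thm:star}
There is a fixed \ALC{} ontology $\Omc$ such that, under the ETH, no algorithm
evaluates $(\Omc,q)$ for all CQs $q$ in time
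$2^{2^{o(|q|)}}\cdot\poly(|\Dmc|)$. This holds on databases that have treewidth~1
and are given by 2-expressions.
\end{theorem}

\begin{proof}
Let
$\Omc=\{\top\sqsubseteq(U_1\sqcap U_2)\sqcup(U_1\sqcap U_3)\sqcup(U_2\sqcap U_3)\}$.
Take an instance of \textsc{Disjoint Choice} and write its values with
$\ell=O(\log m)$ bits. We use role names $r$ and $r_{j,i,b}$ for $j\in[3]$,
$i\in[\ell]$, and $b\in\{0,1\}$.

The database is a star. Its center $c$ is in $U_1$, $U_2$, and $U_3$ and has no
loops. For each triple there is a leaf $u$, marked $\mn{Left}$ or $\mn{Right}$,
which is joined to $c$ by every role name in both directions. The leaf has the
loop $r(u,u)$. It has the loop $r_{j,i,b}(u,u)$ iff bit $i$ of its $j$-th entry is
$b$. The database has treewidth~1, and labels 1 for the leaves and 2 for the
center give a 2-expression.

Every model contains a model that arises from the database by adding exactly
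two of $U_1,U_2,U_3$ at each leaf. We consider only those, and read the missing
index as the selected entry. Let
\[
  g_{j,i,b}(x,z)=\exists w\exists w'\,\big(r(x,w)\wedge r(x,w')\wedge r(x,z)\wedge
  U_j(w)\wedge r(w,w')\wedge r_{j,i,b}(w',z)\big).
\]
If $x$ is a leaf $u$, then $w,w',z\in\{u,c\}$. The value $z=c$ is always
possible, with $w=c$ and $w'=u$. The value $z=u$ is possible in two ways. Either
$w'=u$, which needs the loop $r_{j,i,b}(u,u)$ and allows $w=c$. Or $w'=c$, which
forces $w=u$ and needs $U_j(u)$. Thus $z=u$ is possible iff entry $j$ of $u$ is not
selected or its bit $i$ is $b$. The query is
\[
  \exists x\exists y\,\Big(\mn{Left}(x)\wedge\mn{Right}(y)\wedge
  \bigwedge_{j,j',i,b}\exists z\exists z'\,\big(g_{j,i,b}(x,z)\wedge
  g_{j',i,1-b}(y,z')\wedge r(z,z')\big)\Big).
\]
Let $x$ be a left leaf $u$ and $y$ a right leaf $u'$. Then $r(z,z')$ holds iff
exactly one of $z,z'$ is the center. So a conjunct holds iff $z=u$ or $z'=u'$ is
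possible. This is automatic unless $j$ and $j'$ are the selected entries. For
those, the conjuncts for $b=0$ and $b=1$ together say that the two entries agree
in bit $i$. Hence the query holds iff the choice is not a solution.

The query has size $O(\log m)$. The excluded running time would solve
\textsc{Disjoint Choice} in time $2^{m^{o(1)}}$ times a polynomial, contradicting
the ETH.
\end{proof}

As for cliquewidth, the bound of \cite{LSS} for AQs can be improved by a factor
of $k$ in the exponent.

\begin{theorem}
An OMQ $(\Omc,q)$ from $(\GF,\mathrm{AQ})$ can be evaluated on a database $\Dmc$ of
treewidth $k\geq1$ in time $2^{O(|\Omc|\cdot k)}\cdot|\Dmc|$.
\end{theorem}

\begin{proof}
As in Section~\ref{sect:gfaq}, we look for a typing with clean types. Fix its
sentences in an outer loop. Non-adjacent constants can then take the empty
multi-edge. For adjacent $a,b$ we need that some $M\supseteq M_\Dmc(a,b)$ is
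compatible with their types. This is a binary constraint satisfaction problem
on the graph of $\Dmc$ with $2^{O(|\Omc|)}$ values. A tree decomposition of width
at most $2k+1$ can be computed in time $2^{O(k)}\cdot|\Dmc|$ \cite{Korhonen}, and
the usual dynamic program over the assignments to its bags gives the bound.
\end{proof}

\section{Conclusion}

Under the ETH, the worst-case dependence on the cliquewidth for \ALCHI{} and a
connected query graph $H$ with an edge is $2^{\Theta(k^{\beta(H)})}$. The lower
bound uses a separate role name for each edge, and particular queries with
repeated role names can be easier. A classification of individual OMQs remains
to be found.

For \GF, we do not know whether the existence of a switch is decidable beyond
flat ontologies. Nor do we know whether the triple exponential dependence on the
OMQ in Theorem~\ref{thm:dich} is necessary. Finally, Theorem~\ref{thm:triangle}
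concerns an OMQ that we designed for the purpose. It does not settle the
question raised in \cite{LSS} whether \textsc{Monochromatic Triangle} is
expressible in MSO$_1$.

\appendix

\section{Proofs for Section~\ref{sect:upper}}

\subsection{\ALCHI{} with UCQs}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Start with the constants, their types, and the multi-edges given by $E$. For each
global sentence in these types, add an isolated element with a type given by
(T4). Then, in infinitely many rounds, give each element a fresh neighbor for
each local formula in its type, with multi-edge and type given by (T3). Interpret
concept names and loops according to the types, and symbols outside
$\Omc\cup\Phi$ as in $\Dmc$. All types used contain the same sentences, and the
graph has the required shape.

We show by induction on $\theta\in\mn{cl}$ that $\theta$ holds at an element $e$
iff it belongs to the type of $e$. This is clear for atoms. If a local formula or
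global sentence belongs to the type, then we have added a witness. If a local
formula holds at $e$, then by its guard the witness is a neighbor of $e$ or $e$
itself. The formula belongs to the type by compatibility in the first case and by
(T2) in the second. If a global sentence holds, then by (T1) it belongs to the
type of its witness, and so to all types used. By (T1) again, we have a model of
$\Omc$, and it induces $(\tau,E)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Point~1 is by induction on $|K|$. Take a disjunct that holds at $e$, and map its
set $S$ to $e$. Map each component $U$ by the induction hypothesis, with
$\partial U$ going to the witness for $y$. The atoms within $S$ hold by $p_S$, and
those between $U$ and $S$ hold by $\eta_U$.

For Point~2, assume first that $p$ hits the typing. If the types contain
$\exists x\,\psi_V$, apply Point~1 to $V$. If $h$ is a match, then by (M2) and
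Point~1 each cluster $K$ has a homomorphism that maps $\partial K$ to $h(K)$. An
atom between two clusters joins boundary variables with different images under
$h$, and so it holds by (M1). The union of these homomorphisms shows
$\Imc\models p$.

For the converse we need the following.

\smallskip
\emph{Claim.} Let $\mathcal T$ be an interpretation whose graph is a tree. Let $g$
be a homomorphism from $p|_K$ to $\mathcal T$ such that $e$ is in its range and
$g(\partial K)\subseteq\{e\}$. Then $\mathcal T\models\psi_K(e)$.

\smallskip
We use induction on $|K|$ and the disjunct for $S=g^{-1}(e)$. Clearly $p_S$ holds
at $e$. The image of a component $U$ of $K\setminus S$ is connected and avoids
$e$. So it lies in one component of the tree without $e$, which contains exactly
one neighbor $e'$ of $e$. Each variable in the non-empty set $\partial U$ has a
neighbor in $S$ and is therefore mapped to $e'$. Thus $\eta_U(e,e')$ holds, and
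$\psi_U(e')$ holds by induction. This proves the claim.

Now let $\Imc$ be as in Lemma~\ref{lem:realize}, and let $g$ be a homomorphism from
$p$ to $\Imc$. Since the $\psi_K$ are positive, they carry over from any tree of the
forest to $\Imc$. If the image of $g$ lies in one tree, then the claim gives
$\Imc\models\exists x\,\psi_V$. Otherwise, as $p$ is connected, every tree met by $g$
contains a constant. Let $h(v)$ be the constant in the tree of $g(v)$. Then $h$ is
not constant. Adjacent variables $u,v$ with $h(u)\neq h(v)$ must be mapped by $g$ to
the constants $h(u)$ and $h(v)$. This gives (M1). It also shows that $g$ maps the
non-empty boundary of each cluster $K$ to $h(K)$, so (M2) follows from the claim.
\end{proof}

\subsection{\GF{} with UCQs}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
By (T1), the multi-edge of a compatible triple is admissible for the atomic parts
of its two types. Here admissibility disregards symbols that do not occur in
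$\Omc$.

Assume closure under intersection, and suppose that there is a switch. In the
model that Lemma~\ref{lem:realize} gives for its typing, replace the multi-edge at
$a,b$ with $E(a,b)\cap N$. The result is still a model of $\Dmc$. It satisfies the
universal sentences of $\Omc$ because the intersection is admissible. It satisfies
the others because they have witnesses that are not constants. We have only deleted
facts, so the induced typing is below $(\tau,E)$. By (S1), its multi-edge at $a,b$
is strictly smaller, which contradicts (S2).

Conversely, let $M_1$ and $N$ be admissible for $u,u'$ while $M=M_1\cap N$ is not.
Shrinking $M_1$, we may assume that it is minimal among the admissible supersets of
$M$. Then $M_1\not\subseteq N$. Take two copies of a model of $\Omc$ that realizes
$u$, at elements $a$ and $a'$, and two copies of a model that realizes $u'$, at $b$
and $b'$. In their disjoint union, add $M_1$ at $(a,b)$ and $(a',b')$, and add $N$ at
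$(a,b')$ and $(a',b)$. Since $\Omc$ is flat, this is a model of $\Omc$. Exchanging the
copies is an automorphism, so $b$ and $b'$ have the same type.

Let $\Phi=\emptyset$, and let $\Dmc$ consist of $\top(a)$, $\top(b)$, the atoms of $u$
at $a$, those of $u'$ at $b$, and $M$ at $(a,b)$. The induced typing of $\Dmc$
satisfies (S1). Any typing below it has the same atomic parts $u,u'$. Its multi-edge
is therefore admissible and lies between $M$ and $M_1$, so it equals $M_1$. This is
(S2).

By Lemma~\ref{lem:realize}, the atomic types are the atomic parts of the members of
$\mn{TP}$ for $\Phi=\emptyset$. So the criterion can be checked by enumeration in
exponential time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume that the OMQ is Boolean and that databases use only its symbols. Write
$\Dmc\preceq\Dmc'$ if there is an injective homomorphism from $\Dmc$ to $\Dmc'$. We
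show that $\preceq$ is a well-quasi-order on the databases of cliquewidth at most 2.
Entailment is preserved upwards along $\preceq$. Hence there are finitely many
databases such that an input of cliquewidth at most 2 entails the query iff one of
them maps injectively into it. This can be tested in polynomial time.

We use Kruskal's theorem \cite{Kruskal}: finite ordered trees with node labels from a
well-quasi-order are well-quasi-ordered by the embeddings that preserve order and
least common ancestors and map each node to one with a label that is at least as
large. We combine it with the minimal bad sequence argument \cite{NW}.

Consider a 2-expression for a database with at least two constants. Descend from the
topmost union, and stop at the subexpressions whose outermost operation is $\iota$ or
a relabeling. Call the databases that they build \emph{pieces}. As there are only two
labels, all constants of a piece have the same label, and no later operation adds a
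fact inside it. No relabeling takes place between the pieces and the topmost union.
So the database is described by an ordered binary tree. Each leaf carries a piece with
its label, and each inner node carries one of finitely many tables. The multi-edge
between constants from different pieces is the entry for their two labels in the table
at the least common ancestor.

Suppose that there is a bad sequence, that is, an infinite sequence
$\Dmc_1,\Dmc_2,\dots$ with $\Dmc_i\not\preceq\Dmc_j$ for all $i<j$. Choose it so that
each $\Dmc_i$ has as few constants as possible, given its predecessors. Only finitely
many members have a single constant. Fix 2-expressions for the others.

The set of all their pieces is well-quasi-ordered. Otherwise take a bad sequence
$\mathcal E_1,\mathcal E_2,\dots$ in which $\mathcal E_j$ is a piece of $\Dmc_{n_j}$.
After dropping an initial segment, $n_1\leq n_j$ for all $j$. Then
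$\Dmc_1,\dots,\Dmc_{n_1-1},\mathcal E_1,\mathcal E_2,\dots$ is bad, and $\mathcal E_1$ has
fewer constants than $\Dmc_{n_1}$. This contradicts the choice of the sequence.

Now order the leaf labels by $\preceq$ on pieces together with equality of their labels
from $[2]$. Order the tables by equality, and make them incomparable with leaf labels.
By Kruskal's theorem, the tree of some $\Dmc_i$ embeds into the tree of some $\Dmc_j$
with $i<j$. The embedding maps distinct leaves to distinct leaves. It preserves their
order, their labels from $[2]$, and the tables at least common ancestors. The injective
homomorphisms between the pieces therefore combine to show $\Dmc_i\preceq\Dmc_j$, a
contradiction.
\end{proof}

\end{document}
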